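\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ps}{\mathscr{P}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Asymptotically Exact IQC Based Analysis and Estimator Design\\ for Discrete-Time Impulsive Systems with Range Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

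\begin{document}
\maketitle

\begin{abstract}
Holicki and Scherer describe the impulses of a linear discrete-time system by integral quadratic constraints (IQCs) and obtain sufficient conditions for the existence of a non-impulsive estimator with a prescribed worst-case energy gain. We improve these to necessary and sufficient conditions, for well-posed systems whose only uncertainty is an impulse sequence with range dwell-time. We first prove their two conjectures that long filters render the IQC tests as strong as the clock and lifting based tests. This limit can still be infinitely conservative. We then enlarge the multiplier class, relax one positivity constraint, and show that a time-invariant estimator with gain below $\ga$ exists if and only if the resulting linear matrix inequalities are feasible for some filter length $\nu$. The number of unknowns is quadratic in $\nu$. For robustly stable plants, the optimal gain is approached with error $O(1/\nu)$ if each measurement has its own noise input, and with error $O(1/\nu^2)$ under a rank condition on the unit circle.
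\end{abstract}

\section{Introduction}

Linear impulsive systems with dwell-time constraints arise in sampled-data and networked control. Their performance is usually certified by lifting \cite{CheFra95}, by clock dependent Lyapunov functions \cite{Bri13}, or by Lyapunov functions that depend on a finite switching path \cite{LeeDul06,XiaTra19}. Holicki and Scherer \cite{HS} instead regard the impulses as an uncertain operator and describe it by integral quadratic constraints (IQCs) \cite{MegRan97} with a terminal cost \cite{SchVee18}. In the tradition of robust estimation with dynamic multipliers \cite{SchKoe08}, their main synthesis result \cite[Theorem 3.3]{HS} provides linear matrix inequalities (LMIs) for designing a linear time-invariant (LTI) estimator that does not know the impulse instants.

These LMIs are equivalent to a closed-loop IQC test, but that test is only sufficient for the desired performance. It is never better than the lifting test. It is conjectured in \cite{HS}, after Lemma 2.13 and before Lemma 2.16, that the clock and lifting based IQC tests catch up with their classical counterparts as the length $\nu$ of the multiplier's filter grows.

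For well-posed interconnections with range dwell-time, we prove both conjectures in Theorem~\ref{thm:conj}. This identifies the limit of the design method in \cite{HS}, and an example shows that the limit can be infinite although the optimal gain is finite. Our main result, Theorem~\ref{thm:main}, removes this gap. Its LMIs are feasible whenever those of \cite{HS} are, and they are feasible for large $\nu$ \emph{if and only if} an LTI estimator with the required worst-case energy gain exists. Theorem~\ref{thm:rates} adds convergence rates under assumptions on how the disturbance enters. It also shows that, if the dwell-time is not fixed, smooth time-varying estimators with finite gain do no better than LTI ones.

The closest exactness result that we know is the path dependent characterization of the energy gain by Lee and Dullerud \cite{LeeDul06}; see \cite{Nin26} for a recent analogue for quadratic costs. Combining it with a finite impulse response (FIR) parametrization of the estimator also gives a convergent convex design scheme. That scheme needs one Lyapunov matrix per path, and we are not aware of an error bound for it. Our LMIs involve two path independent Lyapunov matrices, and the number of unknowns is quadratic in $\nu$. The converse IQC theorems in \cite{KhoKao} answer a different question, since their uncertainty sets are defined by a given multiplier.

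Several ingredients are borrowed. The additional multipliers are suggested, without an exactness claim, in \cite[Remark 2.19]{HS}, and similar ones are used for Lur'e systems in \cite{Kha26}. Lemma~\ref{lem:sep} is a form of quadratic separation \cite{IwaHar98,Sch01}. The filter in Theorem~\ref{thm:conj} is modeled on the cost-to-come function of $H_\infty$ control \cite{BasBer95}. Slowly varying cutoffs are familiar from the IMS localization formula \cite{Cyc87}, and averaging a time-varying compensator over shifts appears in \cite{ShaDah91}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:ana} recalls the available tests, proves the conjectures and introduces the enlarged multiplier class. Section~\ref{sec:es} contains the synthesis theorem, the error bounds and the example. Recapitulated lemmas are proved in the appendix.

\medskip\noindent\textbf{Notation.}
We write $\S^n$ for the real symmetric $n\times n$ matrices, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for $\ell_2$-norms and induced norms. Tuples are stacked into columns and $X[a]:=a^*Xa$. Real quadratic forms are extended to complex arguments as Hermitian forms, which preserves inequalities between them. For a form $f$, the relation $f\prec0$ means that $f$ is negative definite. We use Finsler's lemma: if $f$ is positive definite on $\ker L$, then $f(a)+\tau|La|^2$ is positive definite for all large $\tau$.

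\section{Analysis}\label{sec:ana}

\subsection{Problem Setting}

We study the interconnection of the linear part
\begin{equation}\label{eq:sys}
\begin{pmatrix}x(t+1)\\ z(t)\\ e(t)\end{pmatrix}=
\begin{pmatrix}A&B_w&B_d\\ C_z&D_{zw}&D_{zd}\\ C_e&D_{ew}&D_{ed}\end{pmatrix}
\begin{pmatrix}x(t)\\ w(t)\\ d(t)\end{pmatrix}
\end{equation}
with the impulsive operator $w(t)=\sigma(t)z(t)$, where $x(t)\in\R^n$, $z(t)\in\R^{n_z}$ and $t\in\N_0$. The signal $\sigma$ equals one at the impulse instants $t_1<t_2<\dots$ and zero otherwise. With $t_0:=-1$ and integers $1\le T_{\min}\le T_{\max}$, we call $\sigma$ \emph{admissible} if
\begin{equation}\tag{RDT}
t_{k+1}-t_k-1\in[T_{\min},T_{\max}]\quad\text{for all }k\in\N_0 .
\end{equation}
Thus $\sigma$ is a concatenation of \emph{cycles} $(0,\dots,0,1)$, each with between $T_{\min}$ and $T_{\max}$ zeros. The set $\Ps_N$ of \emph{paths} consists of all $(\sigma(s),\dots,\sigma(s+N-1))$ with $s\in\N_0$ and admissible $\sigma$. Throughout the paper we assume well-posedness, that is, $\det(I-D_{zw})\neq0$.

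\begin{definition}[Robust Stability and Energy Gain]
The interconnection is robustly stable if there are $c>0$ and $\rho\in(0,1)$ such that its transition matrices satisfy $\|\Phi_\sigma(t,s)\|\le c\rho^{t-s}$ for all $t\ge s\ge 0$ and all admissible $\sigma$. It has gain below $\ga$ if, in addition, the supremum of $\|e\|/\|d\|$ over all admissible $\sigma$ and all nonzero $d\in\ell_2$, with $x(0)=0$, is smaller than $\ga$.
\end{definition}

If all infinite products from a finite set of matrices tend to zero, then they do so uniformly and exponentially \cite{DauLag92}. Applied to the transition matrices of the cycles, this shows that robust stability follows once $x(t)\to0$ for $d=0$, every $x(0)$ and every admissible $\sigma$.

\subsection{Recap of Available Tests}

A superscript $+$ denotes the successor of a state. A \emph{filter} is a system $\xi^+=A_\Psi\xi+B_\Psi u$ with Schur stable $A_\Psi$, input $u=(z,w)$ and output $(\xi,u)$. Any other output can be absorbed into the multiplier. For $\nu\in\N$, the filter $\Psi_\nu$ stores the last $\nu$ inputs:
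\[
\xi=(u_{-\nu},\dots,u_{-1}),\qquad \xi^+=(u_{-\nu+1},\dots,u_{-1},u).
\]
Up to a permutation, this is the filter to which the conjectures in \cite{HS} refer. For symmetric $X$ and $M$ we define
\[
\Dc(X,M):=X[\xi^+,x^+]-X[\xi,x]+M[\xi,u].
\]
This is a quadratic form in the free variables $(\xi,x,w,d)$, with $x^+$ and $z$ given by \eqref{eq:sys}. The \emph{transitions} $(k,l,\sigma)$ of the clock are the triples $(k,k+1,0)$ for $0\le k<T_{\max}$ and $(k,0,1)$ for $T_{\min}\le k\le T_{\max}$.

Fix a symmetric performance index $P$ with $P[e,0]\ge0$ for all $e$. The choice $P[e,d]=|e|^2-\ga^2|d|^2$ corresponds to the energy gain. The four tests in \cite[Theorems 2.5, 2.3, 2.12 and 2.15]{HS} are as follows.
\begin{itemize}
\item[(C)] There are $X_0,\dots,X_{T_{\max}}\succ0$ such that $X_l[x^+]-X_k[x]+P[e,d]\prec0$ as a form in $(x,d)$, for each transition $(k,l,\sigma)$ and with $w=\sigma z$.
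\item[(L)] There is $X\succ0$ such that, along each cycle with $k$ zeros,
\[
X[x(k+1)]-X[x(0)]+\textstyle\sum_{t=0}^kP[e(t),d(t)]\prec0
\]
as a form in $(x(0),d(0),\dots,d(k))$.
\item[(IC)] There are $X,M,Z_0,\dots,Z_{T_{\max}}$ with $\Dc(X,M)+P[e,d]\prec0$, with $X\succ\diag(Z_k,0)$ for all $k$, and with
\[
Z_l[\xi^+]-Z_k[\xi]+M[\xi,u]\ge0
\]
for each transition $(k,l,\sigma)$, all $\xi$ and all $u=(z,\sigma z)$.
\item[(IL)] There are $X,M,Z$ with $\Dc(X,M)+P[e,d]\prec0$, with $X\succ\diag(Z,0)$, and with
\begin{equation}\label{eq:liftIQC}
Z[\xi(k+1)]-Z[\xi(0)]+\textstyle\sum_{t=0}^kM[\xi(t),u(t)]\ge0
\end{equation}
for each cycle $(\sigma(0),\dots,\sigma(k))$, all $\xi(0)$ and all inputs $u(t)=(z(t),\sigma(t)z(t))$.
\end{itemize}

The following relations are stated in \cite{HS}, two of them for nonsingular $P$. The proof in the appendix does not need that restriction.

\begin{lemma}\label{lem:known}
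For every filter, $\mathrm{(IC)}\Rightarrow\mathrm{(IL)}\Rightarrow\mathrm{(L)}\Rightarrow\mathrm{(C)}$.
\end{lemma}

We also use the strict Kalman--Yakubovich--Popov lemma \cite{Ran96}, in a version without spectral assumptions.

\begin{lemma}[KYP Lemma]\label{lem:kyp}
Let $F,G$ be real matrices of equal size and let $\Theta$ be real and symmetric. Suppose that $\Theta[\omega]<0$ for all complex $\omega\ne0$ that satisfy $F\omega=\lambda G\omega$ for some $|\lambda|=1$. Then $F^\top\Xc F-G^\top\Xc G+\Theta\prec0$ for some real symmetric $\Xc$.
\end{lemma}

\subsection{Asymptotic Losslessness of the Clock and Lifting Based IQCs}

Our first theorem confirms both conjectures. The difficulty is that, in (IC), only the filter block of the storage function $X-\diag(Z_k,0)$ may depend on the clock. We therefore build an observer whose state carries all of the clock dependence, and then truncate its impulse response.

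\begin{theorem}[Equivalence of the Four Tests]\label{thm:conj}
For a well-posed interconnection and an index with $P[e,0]\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Test $\mathrm{(C)}$ is feasible.
\item[(b)] Test $\mathrm{(L)}$ is feasible.
\item[(c)] Test $\mathrm{(IC)}$ is feasible for some filter with $n$ states.
\item[(d)] Test $\mathrm{(IC)}$ is feasible with $\Psi_\nu$ for all sufficiently large $\nu$.
\item[(e)] Test $\mathrm{(IL)}$ is feasible with $\Psi_\nu$ for all sufficiently large $\nu$.
\end{enumerate}
\end{theorem}

No observability or controllability is assumed, and $A$ may be unstable.

\begin{proof}
By Lemma~\ref{lem:known}, it suffices to derive (c) and (d) from (a). Let $X_0,\dots,X_{T_{\max}}$ solve (C).

\emph{Penalization.} For free variables $a=(x,d,x',u)$ with $u=(z,w)$, and with $e$ as in \eqref{eq:sys}, put
\[
g(a):=-P[e,d]+\tau|x'-Ax-B_ww-B_dd|^2+\tau|z-C_zx-D_{zw}w-D_{zd}d|^2-\eps|a|^2 .
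\]
If $w=\sigma z$ and both residuals vanish, then $a$ is determined by $(x,d)$ due to well-posedness. Hence (C) and Finsler's lemma yield $\tau,\eps>0$ such that
\begin{equation}\label{eq:pen}
X_k[x]+g(a)\ge X_l[x']+\eps|a|^2\quad\text{for all transitions $(k,l,\sigma)$ and all $a$ with }w=\sigma z .
\end{equation}

\emph{A clock independent Riccati solution.} Let $\mathcal K$ be the closed set of all $K\in\S^n$ with $K\succeq X_k+\eps I$ for every $k$. For $K\in\mathcal K$ define
\[
\mathcal R(K)[x']:=\min_{x,d}\ \{K[x]+g(x,d,x',0)\}.
\]
The input $u=0$ satisfies $w=\sigma z$ for both values of $\sigma$, and every $l$ is the target of a transition. By \eqref{eq:pen}, the expression in braces is therefore at least $X_l[x']+\eps|(x,d,x')|^2$ for every $l$. Consequently, $\mathcal R$ is well defined and continuous, and it maps $\mathcal K$ into itself. It is also monotone.

The matrix given by $K_0[x']:=g(0,0,x',0)$ lies in $\mathcal K$ by \eqref{eq:pen}, and $\mathcal R(K_0)\preceq K_0$. The iterates $\mathcal R^j(K_0)$ thus decrease to some $K\in\mathcal K$ with $\mathcal R(K)=K$.

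\emph{The observer.} The minimum below is a quadratic form in $(x',\hat x,u)$ whose $x'$-block is $\mathcal R(K)=K\succ0$. Completing the square gives $A_\Psi$, $B_\Psi$ and $M_0$ with
\begin{equation}\label{eq:square}
\min_{x,d}\ \{K[x-\hat x]+g(x,d,x',u)\}=K[x'-\hat x^+]+M_0[\hat x,u],\qquad \hat x^+:=A_\Psi\hat x+B_\Psi u .
\end{equation}
If $x'=x^+$ and $z$ are given by \eqref{eq:sys}, then the residuals in $g$ vanish and we obtain
\begin{equation}\label{eq:plant}
K[x^+-\hat x^+]-K[x-\hat x]+M_0[\hat x,u]+P[e,d]\le-\eps|(x,d,u)|^2 .
\end{equation}
Next define $W_k[\hat x]:=\max_x\{X_k[x]-K[x-\hat x]\}$. Then $W_k=K(K-X_k)^{-1}K-K\succeq X_k\succ0$, and this expression decreases strictly if $X_k$ is replaced by $X_k-\eps I$. For a transition $(k,l,\sigma)$ and $u=(z,\sigma z)$, we infer from \eqref{eq:square} and \eqref{eq:pen} that
\begin{align*}
W_l[\hat x^+]-M_0[\hat x,u]
&=\max_{x,d,x'}\{X_l[x']-K[x-\hat x]-g(x,d,x',u)\}\\
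&\le\max_x\{(X_k-\eps I)[x]-K[x-\hat x]\}-\eps|u|^2
\ \le\ W_k[\hat x]-2\delta|\hat x|^2-\eps|u|^2
\end{align*}
with some $\delta\in(0,\eps]$ that is common to all transitions. Set
\[
X[\hat x,x]:=K[x-\hat x],\qquad Z_k:=-W_k,\qquad M[\hat x,u]:=M_0[\hat x,u]-\delta|\hat x|^2 .
\]
Together with \eqref{eq:plant}, we have shown
\begin{align}
\Dc(X,M)+P[e,d]&\le-\delta|(\hat x,x,d,u)|^2,\label{eq:m1}\\
Z_l[\hat x^+]-Z_k[\hat x]+M[\hat x,u]&\ge\delta|(\hat x,u)|^2\quad\text{for }u=(z,\sigma z).\label{eq:m2}
\end{align}
Moreover, $X-\diag(Z_k,0)$ represents the positive definite form $K[x-\hat x]+W_k[\hat x]$.

For $(x,d,u)=0$, subtracting \eqref{eq:m2} from \eqref{eq:m1} gives $(K+W_l)[A_\Psi\hat x]\le(K+W_k)[\hat x]-2\delta|\hat x|^2$. Summation along an infinite chain of transitions shows that $A_\Psi^t\hat x\to0$. Hence $A_\Psi$ is Schur stable, which proves (c).

\emph{Truncation.} For the state $\xi$ of $\Psi_\nu$, define
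\[
H\xi:=\sum_{j=1}^\nu A_\Psi^{j-1}B_\Psi u_{-j}\qquad\text{and}\qquad \Lambda[\xi]:=\sum_{j=1}^\nu\Big(2-\frac j\nu\Big)|u_{-j}|^2 .
\]
Then $H\xi^+=A_\Psi H\xi+B_\Psi u+f$ with $f:=-A_\Psi^\nu B_\Psi u_{-\nu}$, and
\[
\Lambda[\xi^+]-\Lambda[\xi]\le2|u|^2-|u_{-\nu}|^2-\frac1\nu\sum_{j=1}^{\nu-1}|u_{-j}|^2 .
\]
By Young's inequality, replacing $\hat x^+$ by $\hat x^++f$ in \eqref{eq:m1} or \eqref{eq:m2} costs at most half of the margin on the right plus $c|f|^2$. Here $c$ does not depend on $\nu$. With $\eta:=\delta/8$, put
\[
X'[\xi,x]:=X[H\xi,x]+\eta\Lambda[\xi],\quad Z_k'[\xi]:=Z_k[H\xi]-\eta\Lambda[\xi],\quad M'[\xi,u]:=M[H\xi,u].
\]
We obtain
\[
\Dc(X',M')+P[e,d]\le-\tfrac\delta4|(x,d,u)|^2-s(\xi),\qquad
Z_l'[\xi^+]-Z_k'[\xi]+M'[\xi,u]\ge s(\xi),
\]
the latter for $u=(z,\sigma z)$, where
\[
s(\xi):=\big(\eta-c\|A_\Psi^\nu B_\Psi\|^2\big)|u_{-\nu}|^2+\frac\eta\nu\sum_{j=1}^{\nu-1}|u_{-j}|^2 .
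\]
The form $s$ is positive definite for all large $\nu$. Finally, $X'-\diag(Z'_k,0)$ represents the positive definite form $K[x-H\xi]+W_k[H\xi]+2\eta\Lambda[\xi]$. This proves (d).
\end{proof}

\subsection{Window Based IQCs for the Impulsive Operator}

By Lemma~\ref{lem:known}, no filter takes (IL) beyond the lifting test. We therefore enlarge the multiplier class. From now on the filter is $\Psi_\nu$. For a path $p=(p_0,\dots,p_{N-1})$, let
\[
\Uc_p:=\{(z_0,p_0z_0,\dots,z_{N-1},p_{N-1}z_{N-1}) : z_t\in\R^{n_z}\}.
\]
Let $\Uc_\star$ be this subspace for the path formed by the last $\nu$ entries of a long concatenation of shortest cycles.

\begin{definition}[Multiplier Class]\label{def:M}
The set $\Mb_\nu$ consists of all pairs $(M_1+M_2,Z)$ such that $(M_1,Z)$ satisfies \eqref{eq:liftIQC} and $M_2$ is positive semidefinite on $\Uc_p$ for every $p\in\Ps_{\nu+1}$.
\end{definition}

These are finitely many LMI constraints. The next lemma varies \cite[Theorem 2.8]{HS} by requiring positivity of the storage function on a single subspace only. Our necessity proof relies on this relaxation.

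\begin{lemma}[IQC and Window Based Energy Gain Test]\label{lem:sound}
Suppose that $(M,Z)\in\Mb_\nu$, that $\Dc(X,M)+|e|^2-\ga^2|d|^2\prec0$, and that $X-\diag(Z,0)$ is positive definite on $\Uc_\star\times\R^n$. Then the interconnection is robustly stable and has gain below $\ga$.
\end{lemma}

\begin{proof}
Fix a trajectory with admissible $\sigma$ and $\xi(0)=0$, and fix $k\in\N$. After time $t_k$, replace $d$ by zero and continue $\sigma$ with shortest cycles. Then $\xi(t_m+1)\in\Uc_\star$ for some $m>k$.

Each $(\xi(t),u(t))$ lies in some $\Uc_p$ with $p\in\Ps_{\nu+1}$. For $t<\nu$, this holds because $\xi(0)=0$ and cycles can be prepended to $\sigma$. Together with \eqref{eq:liftIQC}, we get $\sum_{t=0}^{t_m}M[\xi(t),u(t)]\ge-Z[\xi(t_m+1)]$. Summing the strict LMI now gives, for some $\eps>0$ that is independent of the trajectory,
\[
(X-\diag(Z,0))[\xi(t_m+1),x(t_m+1)]+\sum_{t=0}^{t_m}\big(|e(t)|^2+\eps|x(t)|^2-(\ga^2-\eps)|d(t)|^2\big)\le X[0,x(0)].
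\]
The first term and all summands with $t>t_k$ are nonnegative. Dropping them leaves an inequality for the original trajectory. Letting $k\to\infty$ yields $x\in\ell_2$ for $d=0$, and $\|e\|^2\le(\ga^2-\eps)\|d\|^2$ for $x(0)=0$.
\end{proof}

To construct multipliers, we use \emph{windows} $b=(x_t,w_t,d_t)_{t=0}^\nu$. These are the finite sequences with $x_{t+1}=Ax_t+B_ww_t+B_dd_t$ for $t<\nu$, and they form a vector space. Put $Ub:=(z_t,w_t)_{t=0}^\nu$. We call $b$ \emph{admissible} if $Ub\in\Uc_p$ for some $p\in\Ps_{\nu+1}$. A multiplier sees only $Ub$, but the following lemma shows that this is no restriction.

\begin{lemma}[Separation]\label{lem:sep}
Let $q$ be a quadratic form on windows that is positive on all nonzero admissible ones. Then there is a matrix $M$ that is positive semidefinite on every $\Uc_p$, $p\in\Ps_{\nu+1}$, and satisfies $M[Ub]\le q(b)$ for all windows $b$.
\end{lemma}

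\begin{proof}
Windows in $\ker U$ are admissible, so $q$ is positive definite on $\ker U$. With the orthogonal projector $\Pi$ onto $\operatorname{im}U$, we can thus define a quadratic form by
\[
M[\psi]:=\min\{q(b):Ub=\Pi\psi\}+\tau|\psi-\Pi\psi|^2 .
\]
It satisfies $M[Ub]\le q(b)$. For nonzero $\psi\in\Uc_p\cap\operatorname{im}U$, the minimizer is a nonzero admissible window, so the minimum is positive. By Finsler's lemma, $M$ is positive definite on each of the finitely many $\Uc_p$ if $\tau$ is large.
\end{proof}

\section{Estimator Design}\label{sec:es}

\subsection{Problem Description}

We replace the output $e$ in \eqref{eq:sys} by a signal $v$ to be estimated and a measurement $y$:
\[
v=C_vx+D_{vw}w+D_{vd}d,\qquad y=C_yx+D_{yw}w+D_{yd}d .
\]
The resulting interconnection is called the plant. We seek an LTI estimator
\begin{equation}\label{eq:est}
x_e^+=A^ex_e+B^ey,\qquad \hat v=C^ex_e+D^ey
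\end{equation}
such that the closed loop with state $(x,x_e)$ and output $e=v-\hat v$ has gain below $\ga$. Let $\gopt$ be the infimum of all such $\ga$ over estimators of any order. It is finite exactly if the plant is robustly stable. In our notation, the main synthesis result of Holicki and Scherer reads as follows.

\begin{theorem}[{\cite[Theorem 3.3]{HS}}]\label{thm:HS}
Fix a filter. There is an estimator whose closed loop passes $\mathrm{(IL)}$ with $P[e,d]=|e|^2-\ga^2|d|^2$ if and only if there are $X,Y,M,Z$ with \eqref{eq:liftIQC}, $X\succ Y\succ\diag(Z,0)$ and
\begin{align}
\Dc(X,M)+|v|^2-\ga^2|d|^2&\prec0\quad\text{on the subspace }\{y=0\},\label{eq:SX}\\
\Dc(Y,M)-\ga^2|d|^2&\prec0 .\label{eq:SY}
\end{align}
\end{theorem}

Let $\ga_\nu^{\mathrm{HS}}$ be the infimal $\ga$ for which these LMIs are feasible with $\Psi_\nu$. Let $\ga_{\mathrm L}$ be the infimal $\ga$ for which the closed loop with some LTI estimator passes (L). Applying Lemma~\ref{lem:known} and Theorem~\ref{thm:conj} to closed loops gives the following.

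\begin{corollary}\label{cor:HS}
We have $\ga_\nu^{\mathrm{HS}}\ge\ga_{\mathrm L}$ for all $\nu$, and $\ga_\nu^{\mathrm{HS}}\to\ga_{\mathrm L}$ for $\nu\to\infty$.
\end{corollary}

Our goal is to reach $\gopt$ instead of $\ga_{\mathrm L}$.

\subsection{Main Synthesis Result}

\begin{theorem}[Exact Design of Non-Impulsive Estimators]\label{thm:main}
For a well-posed plant with $\mathrm{(RDT)}$ and for $\ga>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is an estimator \eqref{eq:est} whose closed loop is robustly stable and has gain below $\ga$.
\item[(b)] For some $\nu\in\N$, there are $X,Y\in\S^{2\nu n_z+n}$ and $(M,Z)\in\Mb_\nu$ satisfying \eqref{eq:SX}, \eqref{eq:SY} and
\begin{equation}\label{eq:SC}
X\succ Y,\qquad Y-\diag(Z,0)\succ0\ \text{ on }\ \Uc_\star\times\R^n .
\end{equation}
\item[(c)] The LMIs in (b) are feasible for all sufficiently large $\nu$.
\end{enumerate}
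Each solution of these LMIs yields an estimator as in (a) of order at most $n+2\nu n_z$.
\end{theorem}

Let $\ga_\nu$ be the infimal $\ga$ for which the LMIs in (b) are feasible. Every solution from Theorem~\ref{thm:HS} solves them with $M_2=0$. The theorem therefore says that
\[
\gopt\le\ga_\nu\le\ga_\nu^{\mathrm{HS}}\quad\text{for all }\nu\qquad\text{and}\qquad\lim_{\nu\to\infty}\ga_\nu=\gopt .
\]
The special case $y\equiv0$ shows that the analysis test in Lemma~\ref{lem:sound} is asymptotically exact as well.

The proof exploits that the impulsive operator commutes with scalar time-varying weights. We need three preparations, for which we assume that the plant is robustly stable.

First, there is a constant $\kappa$ such that, for all $N$ and $p\in\Ps_N$, the solutions of
\begin{equation}\label{eq:pert}
x_0=r_0,\qquad x_{t+1}=Ax_t+B_ww_t+B_dd_t+r_{t+1},\qquad w_t=p_tz_t
\end{equation}
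on $\{0,\dots,N-1\}$ satisfy
\begin{equation}\label{eq:kappa}
\|(x,w,d,v,y)\|^2\le\kappa^2\big(\|d\|^2+\|r\|^2\big).
\end{equation}
We denote by $G_v^p$ and $G_y^p$ the matrices that map $d$ to $v$ and $y$ for $r=0$.

Second, let $h_t$ be a positive multiple of $t+1$ for $t=-1,\dots,\nu$, normalized by $\sum_th_t^2=1$. Then
\begin{equation}\label{eq:mu}
\mu:=\sum_{t=0}^\nu(h_t-h_{t-1})^2=\frac{6}{(\nu+2)(2\nu+3)}\le\frac3{(\nu+1)^2}.
\end{equation}
Write $hx$ for the sequence $(h_tx_t)_{t=0}^\nu$. For an admissible window, $(hx,hw,hd)$ solves \eqref{eq:pert} for the same path and with
\begin{equation}\label{eq:r}
r_t:=(h_t-h_{t-1})x_t .
\end{equation}

Third, we call a complex vector $\zeta=(x,w,d)$ \emph{harmonic at $\lambda$} if $|\lambda|=1$ and $\lambda x=Ax+B_ww+B_dd$. It generates the complex window $b_\lambda(\zeta):=(\lambda^t\zeta)_{t=0}^\nu$. On this window, $\|hd\|^2=|d|^2$ and $\|r\|^2=\mu|x|^2$.

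\begin{lemma}[From Window Inequalities to LMIs]\label{lem:key}
Let the plant be robustly stable and let $\nu+1\ge\sqrt6\,\kappa$. Let $q$ be a quadratic form that is nonnegative on admissible windows. Suppose that a causal FIR transfer matrix $\bar E$ and numbers $\alpha,\beta\ge0$ satisfy
\begin{equation}\label{eq:harm}
q(b_\lambda(\zeta))\le\alpha|d|^2+\beta|\zeta|^2-|v-\bar E(\lambda)y|^2
\end{equation}
whenever $\zeta$ is harmonic at $\lambda$. Then $\ga_\nu^2\le\alpha+2\kappa^2\beta$.
\end{lemma}

\begin{proof}
Let $\eps>0$ and $\ga^2:=\alpha+2\kappa^2(\beta+2\eps)$. We solve the LMIs for this $\ga$ with $M_1=0$ and $Z=0$.

\emph{Multiplier.} By \eqref{eq:kappa} and \eqref{eq:r}, the form
\[
q_0(b):=\kappa^2(\|hd\|^2+\|r\|^2)-\|(hx,hw,hd)\|^2
\]
is nonnegative on admissible windows. Since $\kappa^2\mu\le\frac12$, we have $q_0(b_\lambda(\zeta))\le\kappa^2|d|^2-\frac12|\zeta|^2$. Apply Lemma~\ref{lem:sep} to $q(b)+2(\beta+2\eps)q_0(b)+\frac{\eps}{\nu+1}|b|^2$. The resulting $M$ is positive semidefinite on every $\Uc_p$ and satisfies
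\begin{equation}\label{eq:FDI}
M[Ub_\lambda(\zeta)]+|v-\bar E(\lambda)y|^2-\ga^2|d|^2\le-\eps|\zeta|^2
\end{equation}
whenever $\zeta$ is harmonic at $\lambda$.

\emph{Storage function.} Realize $\bar E$ as in \eqref{eq:est} with nilpotent $A^e$, and put $\chi:=(\xi,x)$. Consider a nonzero complex vector $(\chi,x_e,w,d)$ with $(\chi^+,x_e^+)=\lambda(\chi,x_e)$ and $|\lambda|=1$. Then $\zeta$ is harmonic at $\lambda$. It determines $\xi$ and $x_e$ linearly, so $\zeta\ne0$. Moreover, $(\xi,u)=\lambda^{-\nu}Ub_\lambda(\zeta)$ and $\hat v=\bar E(\lambda)y$. By \eqref{eq:FDI} and Lemma~\ref{lem:kyp}, there is a symmetric $\Xc$ with
\begin{equation}\label{eq:cl}
\Xc[\chi^+,x_e^+]-\Xc[\chi,x_e]+M[\xi,u]+|v-\hat v|^2-\ga^2|d|^2\prec0 .
\end{equation}

\emph{Elimination.} Setting $(\chi,w,d)=0$ gives $\Xc[0,A^ex_e]-\Xc[0,x_e]\prec0$. Since $A^e$ is nilpotent, $\Xc[0,\cdot\,]$ is positive definite. We can hence define
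\[
X[\chi]:=\Xc[\chi,0]\qquad\text{and}\qquad Y[\chi]:=\min_{x_e}\Xc[\chi,x_e].
\]
Restricting \eqref{eq:cl} to $x_e=0$ and $y=0$ gives \eqref{eq:SX}. Inserting the minimizing $x_e$ and using $Y[\chi^+]\le\Xc[\chi^+,x_e^+]$ gives \eqref{eq:SY}. We have $X\succeq Y$, and adding a small multiple of $I$ to $X$ makes this strict while preserving \eqref{eq:SX}.

\emph{Positivity.} Start from a nonzero $\chi(0)\in\Uc_\star\times\R^n$ and run the plant and the filter with $d=0$ and shortest cycles. Every $(\xi(t),u(t))$ then lies in some $\Uc_p$. By \eqref{eq:SY}, $Y[\chi(t)]$ is nonincreasing and decreases strictly in the first step. Robust stability gives $\chi(t)\to0$, so $Y[\chi(0)]>0$. This proves \eqref{eq:SC}.
\end{proof}

The next lemma turns any causal estimator on a finite horizon, even a time-varying one, into a solution of the LMIs.

\begin{lemma}[From Finite to Infinite Horizon]\label{lem:fin}
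Let the plant be robustly stable and let $\nu+1\ge\sqrt6\,\kappa$. Let $E=(E_{ts})_{t,s=0}^\nu$ be a real block lower triangular matrix with $\|G_v^p-EG_y^p\|\le\ga_0$ for all $p\in\Ps_{\nu+1}$. Then
\[
\ga_\nu\le\ga_0+\frac{\sqrt6\,\kappa^2\sqrt{1+\|E\|^2}}{\nu+1}.
\]
\end{lemma}

\begin{proof}
Put $\kappa_E:=\kappa\sqrt{1+\|E\|^2}$ and $\theta:=\sqrt{2\mu}\,\kappa\kappa_E$. For an admissible window, split the solution $(hx,hw,hd)$ of \eqref{eq:pert} into its responses to $hd$ and to $r$. This gives $\|hv-E(hy)\|\le\ga_0\|hd\|+\kappa_E\|r\|$. By the Cauchy--Schwarz inequality, the form
\[
q(b):=(\ga_0+\theta)\Big(\ga_0\|hd\|^2+\frac{\kappa_E^2}{\theta}\|r\|^2\Big)-\|hv-E(hy)\|^2
\]
is thus nonnegative on admissible windows. Define the causal FIR estimator
\[
\bar E(\lambda):=\sum_{0\le s\le t\le\nu}h_th_sE_{ts}\lambda^{s-t}.
\]
On the window $b_\lambda(\zeta)$ we have $\sum_th_t\lambda^{-t}\big(hv-E(hy)\big)_t=v-\bar E(\lambda)y$. Since $\sum_t h_t^2=1$, it follows that $|v-\bar E(\lambda)y|\le\|hv-E(hy)\|$. Hence \eqref{eq:harm} holds with $\alpha=(\ga_0+\theta)\ga_0$ and $\beta=(\ga_0+\theta)\kappa_E^2\mu/\theta$. These numbers satisfy $\alpha+2\kappa^2\beta=(\ga_0+\theta)^2$. Lemma~\ref{lem:key} and \eqref{eq:mu} complete the proof.
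\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (c)$\Rightarrow$(b) is trivial.

\emph{Necessity, (a)$\Rightarrow$(c).} By (a), the plant is robustly stable, $A^e$ is Schur stable, and the worst-case gain $\ga_0$ of the closed loop is smaller than $\ga$. Let $E$ be the estimator's Toeplitz matrix on the horizon $\nu+1$. Its norm is bounded by the estimator's $H_\infty$-norm, independently of $\nu$. Each $p\in\Ps_{\nu+1}$ starts at some time $s$ in an admissible signal. Disturbances supported on $[s,s+\nu]$ therefore show that $\|G_v^p-EG_y^p\|\le\ga_0$. Lemma~\ref{lem:fin} gives $\ga_\nu<\ga$ for all large $\nu$.

\emph{Sufficiency, (b)$\Rightarrow$(a).} This is the elimination step behind Theorem~\ref{thm:HS}, which we carry out directly. By \eqref{eq:SY} and $X\succ Y$, the form
\[
\mathcal N(\omega):=\Dc(Y,M)-\ga^2|d|^2-(X-Y)[\chi-x_e],\qquad\omega=(\chi,x_e,w,d),
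\]
is negative definite. Decompose $\omega=\omega_1+\omega_2$, where $\omega_1$ lies in the subspace $\{x_e=0,\ y=0\}$ and $\omega_2$ is $\mathcal N$-orthogonal to that subspace. Then $\omega_2$ is a linear function of $(x_e,y)$. We can hence choose an estimator \eqref{eq:est} with
\[
x_e^+=\chi^+(\omega_2)\qquad\text{and}\qquad\hat v=v(\omega_2).
\]
Put $\Xc[\chi,x_e]:=Y[\chi]+(X-Y)[\chi-x_e]$. The left side of \eqref{eq:cl} then equals
\[
\mathcal N(\omega_2)+\Big(\mathcal N(\omega_1)+(X-Y)[\chi^+(\omega_1)]+|v(\omega_1)|^2\Big).
\]
The bracket is the left side of \eqref{eq:SX} at $\omega_1$, so \eqref{eq:cl} holds. By \eqref{eq:SC}, the form $\Xc[\chi,x_e]-Z[\xi]$ is positive definite on $\{\xi\in\Uc_\star\}$. Lemma~\ref{lem:sound}, applied to the closed loop, yields (a).
\end{proof}

\begin{remark}[Computational Burden]
The LMIs have $O((n+\nu n_z)^2)$ scalar unknowns. Each path in $\Ps_{\nu+1}$ adds one constraint of size $(\nu+1)n_z$, which contains no plant data and no new unknown. There are at most $T_{\max}+1$ paths if $T_{\min}=T_{\max}$. Otherwise their number grows exponentially in $\nu$.
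\end{remark}

\subsection{Error Bounds and Time-Varying Estimators}

The necessity proof shows that the semidefinite program
\[
\underline\ga_\nu:=\inf\Big\{\max_{p\in\Ps_{\nu+1}}\|G_v^p-EG_y^p\| \;:\; E\text{ block lower triangular}\Big\}
\]
provides a lower bound on $\gopt$. It can be used to certify how close a design is to the optimum.

\begin{theorem}[Convergence Rates and Optimality of LTI Estimators]\label{thm:rates}
Let the plant be robustly stable. In (a) and (b), let $\nu+1\ge\sqrt6\,\kappa$.
\begin{enumerate}
\item[(a)] Suppose that each measurement has its own noise input, in the sense that $B_dL=0$, $D_{zd}L=0$ and $D_{yd}L=I$ for some matrix $L$. Then
\[
\underline\ga_\nu\le\gopt\le\ga_\nu\le\underline\ga_\nu+\frac{\sqrt6\,\kappa^2\sqrt{1+4\kappa^2\|L\|^2}}{\nu+1}.
\]
\item[(b)] Suppose that
\begin{equation}\label{eq:rank}
\begin{pmatrix}A-\lambda I&B_d\\ C_z&D_{zd}\\ C_y&D_{yd}\end{pmatrix}
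\end{equation}
has full row rank for all $|\lambda|=1$. Then $\ga_\nu\le\gopt+C/\nu^2$ with $C$ independent of $\nu$.
\item[(c)] Suppose that $T_{\min}<T_{\max}$. Let $\mathcal E$ be a causal, possibly nonlinear and time-varying estimator with $\|\mathcal E(y)\|\le\ell\|y\|$ for some $\ell$, whose restrictions to finite time intervals are differentiable at $y=0$. If $\|v-\mathcal E(y)\|\le\ga_0\|d\|$ for $x(0)=0$, all $d\in\ell_2$ and all admissible $\sigma$, then $\ga_0\ge\gopt$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{First statement.} The choice $E=0$ shows that $\underline\ga_\nu\le\kappa$. Any $E$ with cost at most $\kappa$ satisfies $\|EG_y^p\|\le2\kappa$. The assumption gives $G_y^p(I\otimes L)=I$, and hence $\|E\|\le2\kappa\|L\|$. The infimum $\underline\ga_\nu$ is therefore attained by such an $E$, and Lemma~\ref{lem:fin} applies.

\emph{Second statement.} We remove the error caused by the weight through a correction that leaves $z$, $w$ and $y$ unchanged. Since $\gopt\le\kappa$, we can fix $\ga_0\in(\gopt,\kappa+1]$ and an estimator $E(\lambda)=\sum_{j\ge0}E_j\lambda^{-j}$ that achieves gain below $\ga_0$. The constants $c_i$ below do not depend on $\nu$, $\ga_0$ or $E$. In this part we use the weight
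\[
k_t:=\sqrt{\tfrac2{\nu+2}}\,\sin\tfrac{\pi(t+1)}{\nu+2}\quad\text{for }0\le t\le\nu,\qquad k_t:=0\quad\text{otherwise}.
\]
It satisfies $\sum_tk_t^2=1$ and $m:=\sum_t(k_{t+1}-k_t)^2=4\sin^2\frac{\pi}{2\nu+4}\le\pi^2/\nu^2$.

Let $(R_x(\lambda),R_d(\lambda))$ be the first block column of the Moore--Penrose inverse of \eqref{eq:rank}, and put $R_v:=C_vR_x+D_{vd}R_d$. These functions are smooth on the unit circle and have real Fourier coefficients. For a window $b$, write $x_k(\lambda):=\sum_tk_tx_t\lambda^{-t}$, and likewise for the other signals. Define
\[
\varrho:=(\lambda I-A)x_k-B_ww_k-B_dd_k,\qquad(\tilde x,\tilde d,\tilde v):=(x_k+R_x\varrho,\ d_k+R_d\varrho,\ v_k+R_v\varrho).
\]
By construction, $(\tilde x,w_k,\tilde d)$ is the transform of a solution of the linear part in $\ell_2(\mathbb Z)$. Its outputs have the transforms $z_k$, $\tilde v$ and $y_k$.

If $b$ is admissible, extend its path to a doubly infinite concatenation $\sigma$ of cycles. The solution satisfies $w=\sigma z$ on $\mathbb Z$, because both signals vanish outside the window. Apply the closed-loop gain bound from the start $s<0$ of a cycle. The estimator is at rest at that time, and the contribution of the plant state at time $s$ vanishes for $s\to-\infty$. Hence
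\[
q(b):=\ga_0^2\|\tilde d\|^2-\|\tilde v-Ey_k\|^2
\]
is nonnegative on admissible windows. Here the norms are those of $L_2$ on the circle with normalized measure.

Now let $b=b_{\lambda_0}(\zeta)$ and write $\lambda=\lambda_0e^{i\phi}$. Denote by $\langle\cdot\rangle$ the mean over $\phi\in[-\pi,\pi]$ with respect to the even probability density $\frac1{2\pi}|\sum_tk_te^{-i\phi t}|^2$, which is the Fej\'er--Korovkin kernel. With $f_j(\phi):=(\lambda-\lambda_0)R_j(\lambda)$, we obtain
\[
q(b)=\ga_0^2\big\langle|d+f_dx|^2\big\rangle-\big\langle|v+f_vx-E(\lambda)y|^2\big\rangle .
\]
We have $\langle\phi\rangle=0$ and $\langle\phi^2\rangle\le\frac{\pi^2}4\langle|e^{i\phi}-1|^2\rangle=\frac{\pi^2}4m$. Since $f_j(0)=0$, Taylor's theorem gives $\|\langle f_j\rangle\|+\langle\|f_j\|^2\rangle\le c_1m$, uniformly in $\lambda_0$. Moreover,
\[
\bar E(\lambda_0):=\langle E(\lambda)\rangle=\sum_{j=0}^\nu\Big(\sum_tk_tk_{t+j}\Big)E_j\lambda_0^{-j}
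\]
is a causal FIR transfer matrix. Put $e:=v-\bar E(\lambda_0)y$ and $a:=|e+\langle f_v\rangle x|$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
q(b)\le\ga_0^2\big(|d|^2+c_1m|\zeta|^2\big)-a^2
\qquad\text{and}\qquad
|e|^2\le(\ga_0+m)\Big(\frac{a^2}{\ga_0}+c_1^2m|x|^2\Big).
\]
Thus $\frac{\ga_0+m}{\ga_0}q$ satisfies \eqref{eq:harm} with $\alpha=(\ga_0+m)\ga_0$ and $\beta=(\ga_0+m)c_2m$. Lemma~\ref{lem:key} yields $\ga_\nu\le\ga_0+c_3m$. It remains to let $\ga_0$ decrease to $\gopt$.

\emph{Third statement.} Cycles of the coprime lengths $T_{\min}+1$ and $T_{\min}+2$ are available. By prepending them, we can delay any path by any sufficiently large number of steps. Hence, for each $\nu$, there is one time $s$ at which every $p\in\Ps_{\nu+1}$ starts in some admissible signal.

Restrict $\mathcal E$ to inputs and outputs on $[s,s+\nu]$, with zero input before $s$, and let $E$ be the derivative of this map at zero. Then $E$ is block lower triangular and $\|E\|\le\ell$. Scaling a disturbance supported on $[s,s+\nu]$ to zero gives $\|G_v^p-EG_y^p\|\le\ga_0$ for all $p$. Lemma~\ref{lem:fin} implies $\gopt\le\ga_\nu\le\ga_0+O(1/\nu)$, and we let $\nu\to\infty$.
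\end{proof}

\subsection{Example}

We show that $\ga_{\mathrm L}=\infty$ can occur with $\gopt<\infty$ by embedding a matrix pair of the type considered in \cite{AndShi98}. Let $T_{\min}=1$, $T_{\max}=2$ and
\[
F_1=\frac45\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad
F_2=\frac45\begin{pmatrix}0&1\\0&-1\end{pmatrix},\quad
A=\begin{pmatrix}0&0&0\\I_2&0&0\\0&I_2&0\end{pmatrix},\quad
A_J=\begin{pmatrix}0&F_1&F_2\\0&0&0\\0&0&0\end{pmatrix}.
\]
Take $B_w=A_J-A$, $C_z=I_6$, $D_{zw}=0$ and $D_{zd}=0$. All other plant matrices are arbitrary.

For $d=0$, the state after each impulse has the form $(x_1,0,0)$, and a cycle with $k$ zeros maps $x_1$ to $F_kx_1$. Both matrices contract the maximum norm by the factor $4/5$. The plant is thus robustly stable, and Theorem~\ref{thm:main} gives $\ga_\nu\to\gopt<\infty$.

Suppose that some closed loop passes (L). Set $d=0$, minimize the storage function over $x_e$, and restrict it to the states $(x_1,0,0)$. This yields a $2\times2$ matrix $S\succ0$ with $F_k^\top SF_k\prec S$ for $k=1,2$. Evaluating the $k$-th inequality at the $k$-th unit vector gives
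\[
\tfrac{16}{25}(S_{11}+2S_{12}+S_{22})<S_{11}\qquad\text{and}\qquad\tfrac{16}{25}(S_{11}-2S_{12}+S_{22})<S_{22}.
\]
Their sum reads $\frac{32}{25}\tr S<\tr S$, which is impossible. By Lemma~\ref{lem:known}, the LMIs of Theorem~\ref{thm:HS} are infeasible for every $\ga$ and every filter.

\section{Conclusions}

For well-posed discrete-time systems with range dwell-time, the IQC tests of \cite{HS} asymptotically match the clock and lifting based tests, as conjectured there. With window based multipliers and a relaxed positivity constraint, the associated synthesis LMIs characterize the optimal worst-case energy gain of non-impulsive estimators in the limit of long filters.

We do not know whether the exponents in Theorem~\ref{thm:rates} are sharp, and we do not claim that a finite $\nu$ attains $\gopt$. The new multipliers can be combined with IQCs for further uncertainties, but our exactness proof covers the impulsive operator only.

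\begin{thebibliography}{99}\small
\bibitem{CheFra95} T.~Chen, B.~A. Francis, \emph{Optimal Sampled-Data Control Systems}, Springer, 1995.
\bibitem{Bri13} C.~Briat, Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints, Automatica 49 (2013).
\bibitem{LeeDul06} J.-W. Lee, G.~E. Dullerud, Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems, SIAM J. Control Optim. 45 (2006).
\bibitem{XiaTra19} W.~Xiang, H.-D. Tran, T.~T. Johnson, Nonconservative lifted convex conditions for stability of discrete-time switched systems under minimum dwell-time constraint, IEEE Trans. Autom. Control 64 (2019).
\bibitem{HS} T.~Holicki, C.~W. Scherer, IQC based analysis and estimator design for discrete-time systems affected by impulsive uncertainties, arXiv:2212.08837 (2022).
\bibitem{MegRan97} A.~Megretski, A.~Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Autom. Control 42 (1997).
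\bibitem{SchVee18} C.~W. Scherer, J.~Veenman, Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions, Syst. Control Lett. 121 (2018).
\bibitem{SchKoe08} C.~W. Scherer, \.I.~E. K\"ose, Robustness with dynamic IQCs: An exact state-space characterization of nominal stability with applications to robust estimation, Automatica 44 (2008).
\bibitem{Nin26} L.~Ninite, A.~Banse, G.~O. Berger, R.~M. Jungers, A path-complete approach for optimal control of switched systems, arXiv:2602.04310 (2026).
\bibitem{KhoKao} S.~Z. Khong, C.-Y. Kao, Converse theorems for integral quadratic constraints, arXiv:1905.10600 (2019).
\bibitem{Kha26} A.~Kharitenko, Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails, arXiv:2607.23599 (2026).
\bibitem{IwaHar98} T.~Iwasaki, S.~Hara, Well-posedness of feedback systems: Insights into exact robustness analysis and approximate computations, IEEE Trans. Autom. Control 43 (1998).
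\bibitem{Sch01} C.~W. Scherer, LPV control and full block multipliers, Automatica 37 (2001).
\bibitem{BasBer95} T.~Ba\c{s}ar, P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.
\bibitem{Cyc87} H.~L. Cycon, R.~G. Froese, W.~Kirsch, B.~Simon, \emph{Schr\"odinger Operators}, Springer, 1987.
\bibitem{ShaDah91} J.~S. Shamma, M.~A. Dahleh, Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization, IEEE Trans. Autom. Control 36 (1991).
\bibitem{DauLag92} I.~Daubechies, J.~C. Lagarias, Sets of matrices all infinite products of which converge, Linear Algebra Appl. 161 (1992).
\bibitem{Ran96} A.~Rantzer, On the Kalman--Yakubovich--Popov lemma, Syst. Control Lett. 28 (1996).
\bibitem{AndShi98} T.~Ando, M.-H. Shih, Simultaneous contractibility, SIAM J. Matrix Anal. Appl. 19 (1998).
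\end{thebibliography}

\appendix
\section{Proofs of Recapitulated Results}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
(IC)$\Rightarrow$(IL). Take $Z:=Z_0$ and sum the multiplier inequalities along a cycle.

(IL)$\Rightarrow$(L). Put $\tilde X:=X-\diag(Z,0)\succ0$. Summing the strict LMI along a cycle and using \eqref{eq:liftIQC} gives
\[
\tilde X[\xi(k+1),x(k+1)]-\tilde X[\xi(0),x(0)]+\textstyle\sum_{t=0}^kP[e(t),d(t)]<0
\]
whenever $(x(0),d)\neq0$. Choose $\xi(0)$ to minimize $\tilde X[\,\cdot\,,x(0)]$. This shows that the form $x\mapsto\min_\xi\tilde X[\xi,x]$ solves (L).

(L)$\Rightarrow$(C). Let $X$ solve (L). For $\sigma\in\{0,1\}$ put
\[
g_\sigma(x,d,x'):=-P[e,d]+\tau|x'-x^+|^2-\eps|(x,d,x')|^2,
\]
where $e$ and $x^+$ are evaluated with $w=\sigma z$. By Finsler's lemma, there are $\tau,\eps>0$ such that
\[
X[x_0]+\sum_{t=0}^{k-1}g_0(x_t,d_t,x_{t+1})+g_1(x_k,d_k,x_{k+1})-X[x_{k+1}]
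\]
is positive definite in all of its variables, for $T_{\min}\le k\le T_{\max}$. Set $X_0:=X$. For $1\le j\le T_{\max}$, define $X_j[x_j]$ as the minimum of $X[x_0]+\sum_{t<j}g_0(x_t,d_t,x_{t+1})$ over $(x_t,d_t)_{t<j}$. This minimum exists, as one sees by taking $k=T_{\max}$ above and setting all variables with index at least $j$ to zero.

By construction, $X_l[x']\le X_k[x]+g_\sigma(x,d,x')$ for every transition $(k,l,\sigma)$. The choice $x'=x^+$ gives the strict inequalities in (C). For $d=0$, they imply $X_k[x]\ge X_l[x^+]+\eps|x|^2$. Starting from $X_0\succ0$, we successively obtain $X_{T_{\max}},\dots,X_1\succ0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kyp}]
We follow the argument of \cite{Ran96}. If no $\Xc$ exists, then convex separation yields a nonzero $W\succeq0$ with $FWF^\top=GWG^\top$ and $\tr(\Theta W)\ge0$. Write $W=VV^\top$. Then $FV=GVO$ for some orthogonal matrix $O$. Let $o_j$ be an orthonormal basis of complex eigenvectors of $O$, with eigenvalues $\lambda_j$. The vectors $\omega_j:=Vo_j$ are not all zero and satisfy $F\omega_j=\lambda_jG\omega_j$ with $|\lambda_j|=1$. Hence $\tr(\Theta W)=\sum_j\Theta[\omega_j]<0$, a contradiction.
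\end{proof}

\end{document}
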